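# Learning Capacity of Totally Geodesic Maps into Closed Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the squared geodesic losses of totally geodesic maps from a connected Riemannian manifold $M$ to a closed Riemannian manifold $N$, with inputs in a compact set that has nonempty interior. The fat-shattering dimension is finite at every margin exactly when the differentials of the maps are uniformly bounded. Otherwise it is infinite at every margin below half the squared injectivity radius of $N$. For real analytic $N$, the same condition characterizes finite pseudodimension. If $N$ is symmetric or contains no flat totally geodesic surface, the condition holds exactly when $M$ has no nonzero parallel one-form with integral periods. This extends Ferudun's criterion for the circle. For analytic $N$ it also holds whenever $M$ has no Euclidean de Rham factor. Finally, for one explicit metric on the three-torus, no algorithm decides which explicitly given analytic targets have finite capacity. Noncompact targets are not treated.

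## 1 The capacity question for closed targets

Totally geodesic maps are the maps left unpenalized by Hessian regularization in regression between manifolds [2]. Hein, in a report on work with Steinke and Schölkopf [1], asked for which pairs of manifolds these maps have finite capacity, and observed that capacity is infinite for maps from the circle to itself. Ferudun [3] settled the case of circle targets. There capacity is finite exactly when the domain has no nonzero parallel one-form with integral periods, and otherwise the fat-shattering dimension is infinite at margin $1/24$. Other targets were left open in [3].

We give a necessary and sufficient condition for every closed target and make it explicit for several large classes of pairs. We then show that it cannot be made algorithmic in general.

Manifolds are smooth, connected and without boundary unless stated otherwise. The domain $(M,g)$ has positive dimension and need not be complete. The target $(N,h)$ is closed and of positive dimension, with distance $d$ and injectivity radius $\rho$. Let $\mathcal G(M,N)$ be the set of smooth maps with $\nabla dF=0$, or equivalently those taking geodesics to geodesics. Such a map satisfies

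$$F(\exp_p\xi)=\exp_{F(p)}(dF_p\,\xi). \tag{1}$$

It is determined by its value and differential at one point. The tensor $F^*h$ is parallel, so the operator norm $\|dF\|$ is constant on $M$.

Call the pair $(M,N)$ *bounded* if $\sup_{F\in\mathcal G(M,N)}\|dF\|<\infty$, and *unbounded* otherwise. For closed $M$, boundedness is a uniform bound on the Dirichlet energy.

Fix a compact set $K\subset M$ with nonempty interior. When $M$ is closed one may take $K=M$. The loss class is

$$\mathcal L_K(M,N)=\{K\times N\ni(p,y)\mapsto d(F(p),y)^2:\ F\in\mathcal G(M,N)\}.$$

A class $\gamma$-shatters $z_1,\dots,z_m$ if there are thresholds $t_i$ such that, for each $S\subset\{1,\dots,m\}$, some member is at least $t_i+\gamma$ at $z_i$ for $i\in S$ and at most $t_i-\gamma$ at $z_i$ for $i\notin S$. The supremum of such $m$ is $\operatorname{fat}_\gamma$. The pseudodimension $\operatorname{Pdim}$ is defined in the same way with strict inequalities and no margin.

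**Theorem 1 (Closed-target dichotomy).**

(i) *If $(M,N)$ is unbounded, then $\operatorname{fat}_\gamma\mathcal L_K(M,N)=\infty$ for every $0<\gamma<\rho^2/2$.*

(ii) *If $(M,N)$ is bounded, there is $C=C(M,N,K)$ such that $\operatorname{fat}_\gamma\mathcal L_K(M,N)\le C\log(2/\gamma)$ for $0<\gamma\le1$. If in addition $N$ is real analytic, then $\operatorname{Pdim}\mathcal L_K(M,N)<\infty$.*

For $N=\mathbb R/\mathbb Z$, part (i) raises the margin $1/24$ of [3] to every $\gamma<1/8$. No margin above $1/8$ is possible, because the losses lie in $[0,1/4]$.

To decide boundedness we use two invariants of the domain. As in [3], $\Lambda(M)$ is the group of parallel one-forms with integral periods. It is nonzero exactly when there is a nonconstant totally geodesic map $M\to\mathbb R/\mathbb Z$ [3, Lemma 2].

The second invariant is the de Rham splitting [4, Chapter IV], which does not require completeness. The tangent bundle of the universal cover is an orthogonal sum of parallel subbundles

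$$E_0\oplus E_1\oplus\dots\oplus E_s.$$

Here $E_0$ is spanned by the parallel vector fields and descends to $M$. Each $E_i$ with $i\ge1$ is irreducible under holonomy and has a nonflat leaf. All leaves are totally geodesic. We say that $M$ has *no Euclidean factor* if $E_0=0$, and that $E_i$ is *inhomogeneous* if one of its leaves is not locally homogeneous.

**Theorem 2 (Geometric criteria).**

(i) *Suppose that $N$ is real analytic, or that every $E_i$ with $i\ge1$ is inhomogeneous. Then the restrictions $dF|_{E_0^\perp}$, for $F\in\mathcal G(M,N)$, are uniformly bounded. In particular $(M,N)$ is bounded if $M$ has no Euclidean factor.*

(ii) *If $\Lambda(M)\ne0$, then $(M,N)$ is unbounded for every $N$. If $N$ is a symmetric space, or contains no flat totally geodesic surface (complete or not), then $(M,N)$ is bounded if and only if $\Lambda(M)=0$.*

(iii) *Assume the hypothesis of (i), and let $M=(T\times M')/G$. Here $T$ is a flat torus, $M'$ has no Euclidean factor, and $G$ is a finite group of isometries acting freely. Then $(M,N)$ is bounded if and only if every $F\in\mathcal G(M,N)$ has $dF|_{E_0}=0$.*

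Part (ii) covers flat tori, spheres, Grassmannians, compact Lie groups with bi-invariant metrics, and all closed targets with nowhere vanishing sectional curvature. For the circle, a bounded pair has only constant maps, so the choice of $K$ is immaterial and we recover the equivalences of [3, Theorem 1].

For general targets, boundedness can encode arithmetic.

**Theorem 3 (Undecidability).** *There are a real analytic Riemannian three-torus $M_0$ with $\Lambda(M_0)=0$ and an algorithm that assigns to each integer polynomial $P$ a real analytic Riemannian torus $N_P$, with the following properties.*

(i) *If $P$ has an integer zero, then $(M_0,N_P)$ is unbounded.*

(ii) *If $P$ has no integer zero, then every totally geodesic map $M_0\to N_P$ is constant.*

*The metric of $N_P$ is given by trigonometric polynomials with coefficients in $\mathbb Q(\sqrt2)$. No algorithm decides from this description whether $\mathcal L_{M_0}(M_0,N_P)$ has finite pseudodimension, or whether it has finite fat-shattering dimension at every margin.*

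Corollary 9 shows that three is the least dimension of a closed domain for which this can happen.

Several ingredients have precedents. The description of totally geodesic maps through parallel splittings goes back to Vilms [5]; see also Lytchak [6]. Filip, Fisher and Lowe [7] use analyticity of the metric, in a different way, to constrain totally geodesic hypersurfaces. Do, Bhusal, Miller, Merkurjev and Wojtowytsch [8] study the VC dimension of geodesic balls, which corresponds to the constant maps here. They show that in dimension at least three a conformal change can make it arbitrarily large. Other borrowed ideas are credited where they are used.

## 2 Oscillating geodesics and the dichotomy

The digit construction of [3] relies on the group structure of the circle. We replace it by a splitting of intervals, in the manner of Rosenthal's independent families [9], followed by the usual duality for VC classes [10].

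**Lemma 4 (Independent oscillations).** *Let $c_j:[0,1]\to N$ be geodesics with speeds $\lambda_j\to\infty$, and let $0<\varepsilon<\rho/2$. There is $y\in N$ with the following property. For every $l$ there are indices $j_1,\dots,j_l$ such that, for each $A\subset\{1,\dots,l\}$, some $t\in[0,1]$ satisfies*

$$d(c_{j_i}(t),y)>\rho-\varepsilon\quad(i\in A),\qquad d(c_{j_i}(t),y)<\varepsilon\quad(i\notin A).$$

*Proof.* Pass to a subsequence along which $c_j(t)$ has a limit $c(t)$ for every rational $t$. Cover $N$ by finitely many open balls of radius $\varepsilon$. Their preimages under $c$ cover the rationals of $[0,1]$, so one preimage is dense in some open interval $J$. Let $y$ be the center of the corresponding ball.

Let $I\subset J$ be an open interval, and choose a rational $t\in I$ with $d(c(t),y)<\varepsilon$. For all large $j$ we have $d(c_j(t),y)<\varepsilon$ and $t+\rho/\lambda_j\in I$. A geodesic segment of length $\rho$ is minimizing, so

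$$d(c_j(t+\rho/\lambda_j),y)>\rho-\varepsilon.$$

Thus, for all large $j$, the interval $I$ contains an open subinterval on which $d(c_j,y)<\varepsilon$ and another on which $d(c_j,y)>\rho-\varepsilon$.

Now induct on $l$, starting from $J$. Given an open interval for each of the $2^l$ patterns, one sufficiently large index splits all of them in this way. $\square$

*Proof of Theorem 1.* (i) Fix an interior point $p$ of $K$ and a basis of $T_pM$. For some basis vector $e$ there are maps $F_j\in\mathcal G(M,N)$ with $|dF_j(e)|\to\infty$. Let $c:[0,1]\to K$ be a short geodesic leaving $p$ in the direction $e$. Apply Lemma 4 to $F_j\circ c$ with $l=2^m$, and label the selected maps $F_S$ by the subsets $S\subset\{1,\dots,m\}$.

For each $i\le m$, the lemma gives a point $p_i$ on $c$ such that $d(F_S(p_i),y)$ is greater than $\rho-\varepsilon$ when $i\in S$ and less than $\varepsilon$ when $i\notin S$. The pairs $(p_i,y)$ are therefore shattered with margin

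$$\frac{(\rho-\varepsilon)^2-\varepsilon^2}{2}=\frac{\rho^2}{2}-\rho\varepsilon.$$

Both $m$ and $\varepsilon$ were arbitrary.

(ii) Cover $K$ by finitely many sets $\exp_p(B)$, where $B\subset T_pM$ is a closed ball in the domain of $\exp_p$. Subsets of shattered sets are shattered, so it suffices to bound the dimensions for inputs in one such set.

Let $b$ bound all $\|dF\|$. Let $\mathcal J$ be the set of linear maps $A:T_pM\to T_xN$ with $x\in N$ and $\|A\|\le b$. It is a compact subset of a manifold of dimension $D=(1+\dim M)\dim N$. By (1), every loss has the form

$$\Phi_A(\xi,y)=d(\exp(A\xi),y)^2,\qquad A\in\mathcal J,\quad(\xi,y)\in B\times N.$$

These functions are Lipschitz in $A$, uniformly in $(\xi,y)$. Hence $\mathcal J$ is covered by at most $(C'/\gamma)^D$ sets, within each of which any two functions $\Phi_A$ differ everywhere by less than $2\gamma$. Witnesses for different labelings of a $\gamma$-shattered set differ somewhere by at least $2\gamma$. Thus $2^m\le(C'/\gamma)^D$, which is the first assertion.

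Suppose that $N$ is analytic, and embed it analytically in a Euclidean space [11]. Its exponential map is analytic. Moreover, $d(x,y)^2\le t$ holds exactly when there is $v\in T_xN$ with

$$|v|\le\operatorname{diam}N,\qquad |v|^2\le t,\qquad \exp_xv=y;$$

compare Tamm [12]. Only restrictions of analytic maps to compact semianalytic sets occur here and in $\exp(A\xi)$. Therefore $\{(A,\xi,y,t):\Phi_A(\xi,y)\le t\}$ is definable in the o-minimal structure $\mathbb R_{\rm an}$ [13]. The fibers of a definable set in an o-minimal structure form a class of finite VC dimension [14]. Taking fibers over $A$ bounds the pseudodimension. $\square$

**Remark 5.** Compactness of $K$ is needed in (ii). Let $M$ be the hyperbolic plane and $N$ a closed hyperbolic surface. This pair is bounded, by Theorem 2(i). Choose two small, well separated balls in $N$. Topological mixing of the geodesic flow gives, inductively, times $t_1<t_2<\cdots$ at which unit-speed geodesics realize every finite itinerary through the two balls. Every such geodesic is the image of one fixed line in $M$ under a locally isometric covering. With inputs on the whole line, the fat-shattering dimension is therefore infinite at a positive margin.

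## 3 Stretching a curved factor

We show that the curvature of a greatly enlarged totally geodesic submanifold produces almost critical values of a fixed function on a compact manifold.

By a *curvature invariant* we mean a complete contraction $I$ of a tensor product of copies of the curvature tensor and its covariant derivatives. It has a weight $w>0$, defined by $I(\lambda^2g)=\lambda^{-w}I(g)$.

For $k\le\dim N$, let $\mathcal F_k$ be the compact manifold of linear isometric injections $u:\mathbb R^k\to T_xN$, with $x\in N$. Fix any Riemannian metric on $\mathcal F_k$. On the open ball $B^k\subset\mathbb R^k$ of radius $\rho$, define the embedding and metric

$$\iota_u(\xi)=\exp_x(u\xi),\qquad g_u=\iota_u^*h.$$

Given $I$, put $f(u)=I(g_u)(0)$. The function $f$ is smooth on $\mathcal F_k$, and it is analytic when $N$ is.

**Lemma 6 (Gradient bound).** *There is $C=C(N,k,I)$ with the following property. Let $(L,g_L)$ have dimension $k$, and let $F:L\to N$ be totally geodesic with $F^*h=\lambda^2g_L$, where $\lambda>0$. Write $I_L=I(g_L)$. For each $p\in L$ there is $u\in\mathcal F_k$ with*

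$$f(u)=\lambda^{-w}I_L(p),\qquad |df(u)|\le C\lambda^{-w-1}|dI_L(p)|. \tag{2}$$

*Proof.* Identify $T_pL$ isometrically with $\mathbb R^k$, and take $u=\lambda^{-1}dF_p$. By (1), $\iota_u$ is totally geodesic near $0$, and the germ of $g_u$ at $0$ is isometric to the germ of $\lambda^2g_L$ at $p$. This gives the value of $f(u)$.

Let $u_t$ be any smooth curve in $\mathcal F_k$ with $u_0=u$. The other embeddings $\iota_{u_t}$ need not be totally geodesic. Let $Y=\partial_t\iota_{u_t}|_{t=0}$, and let $Y^\top$ be its tangential part. The first variation of the induced metric is

$$\partial_tg_{u_t}\big|_{t=0}=\mathscr L_{Y^\top}g_u-2\langle\mathrm{II},Y\rangle,$$

where $\mathscr L$ is the Lie derivative and $\mathrm{II}$ is the second fundamental form of $\iota_u$. The last term vanishes near $0$. To first order in $t$, the metric near $0$ therefore changes by the flow of $Y^\top$.

The number $I(g_{u_t})(0)$ is a smooth function of a finite jet of the metric, and $I$ commutes with diffeomorphisms. Hence

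$$df(u)(\dot u_0)=d\big(I(g_u)\big)_0\big(Y^\top(0)\big).$$

The vector $Y(0)$ is the velocity of the base point of $u_t$, so $|Y(0)|\le C|\dot u_0|$. Finally, the norm of $d(I(g_u))_0$ with respect to $g_u$ is $\lambda^{-w-1}|dI_L(p)|$. $\square$

We combine the lemma with three published results. In the first two, $f$ is a real function on a compact Riemannian manifold of dimension $D$.

(A) If the manifold and $f$ are analytic, there is $c>0$ such that $|df|\ge c|f|$ wherever $|f|$ is sufficiently small. This is a weak form of the Łojasiewicz gradient inequality [15, §6].

(B) If $f$ is smooth and $l\ge2$ is an integer, the set $\{f(u):|df(u)|\le\delta\}$ is covered by $O(\delta^{-D/l})$ intervals of length $\delta$ as $\delta\to0$. This is a case of Yomdin's quantitative Sard theorem [16].

(C) A Riemannian manifold on which all curvature invariants are constant is locally homogeneous. This is due to Prüfer, Tricerri and Vanhecke [17].

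*Proof of Theorem 2(i).* Lift the maps to the universal cover and fix $i\ge1$. The restriction of $F^*h$ to $E_i$ is a parallel symmetric form. By irreducibility it equals $\lambda^2g|_{E_i}$ for a constant $\lambda=\lambda(F)\ge0$. It suffices to bound $\lambda$ for each $i$. When $\lambda>0$, Lemma 6 applies to every leaf of $E_i$.

Suppose first that $N$ is analytic. Take $I=|R|^2$, which has weight $4$. Fix a leaf $L$ and a point $p$ with $I_L(p)>0$. For large $\lambda$, statement (A) and (2) give

$$c\,\lambda^{-4}I_L(p)\le C\lambda^{-5}|dI_L(p)|.$$

This bounds $\lambda$ independently of $F$.

Suppose instead that $E_i$ is inhomogeneous. By (C), some invariant $I$ is nonconstant on some leaf $L$. Fix a compact path in $L$ on which the values of $I_L$ fill an interval of length $a>0$. Apply (2) at every point of the path. We obtain an interval of length $a\lambda^{-w}$ consisting of values of $f$ at points where $|df|\le C'\lambda^{-w-1}$.

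Let $D=\dim\mathcal F_k$, where $k$ is the rank of $E_i$. For large $\lambda$, statement (B) gives

$$a\lambda^{-w}\le C''\lambda^{-(w+1)(1-D/l)}.$$

Choose $l>D(w+1)$. Then $(w+1)(1-D/l)>w$, and again $\lambda$ is bounded. $\square$

## 4 Integral forms and Euclidean factors

**Lemma 7 (Maps of rank one).** *If some $F\in\mathcal G(M,N)$ has rank one, then $\Lambda(M)\ne0$.*

*Proof.* On the universal cover, the lift $\widetilde F$ satisfies $\widetilde F^*h=du^2$ for a function $u$ with nonzero parallel differential. For a suitable unit-speed geodesic $c:\mathbb R\to N$, the totally geodesic maps $\widetilde F$ and $c\circ u$ have the same value and differential at one point. They are therefore equal.

A deck transformation replaces $u$ by $\pm u+a$. Hence $c(t)=c(\pm t+a)$ on an interval, and so for all $t$. The minus sign would give $c'(a/2)=0$, which is impossible. Thus $du$ descends to $M$, and its periods are periods of $c$. The periods of $c$ form a discrete subgroup of $\mathbb R$, so a nonzero multiple of $du$ lies in $\Lambda(M)$. $\square$

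**Lemma 8 (Symmetric targets).** *Let $N$ be a compact symmetric space. If $dF|_{E_0}\ne0$ for some $F\in\mathcal G(M,N)$, then $\Lambda(M)\ne0$.*

*Proof.* Let $s_y$ be the symmetry of $N$ at $y$, and fix $o\in N$. Cartan's map $y\mapsto s_ys_o$ takes $N$ into its compact isometry group. It sends a nonconstant geodesic $c$ to

$$\big(s_{c(t)}s_{c(0)}\big)\big(s_{c(0)}s_o\big),$$

which is a translate of a nontrivial one-parameter group of transvections. Composing with a faithful unitary representation gives a totally geodesic immersion of $N$ into some $U(r)$ with a bi-invariant metric. We may therefore assume that $N=U(r)$ and that $F(p)=1$ at a chosen point $p$.

Choose $e\in(E_0)_p$ with $W=dF(e)\ne0$. For $X\in T_pM$ we have $R(X,e)e=0$. Totally geodesic maps intertwine curvature tensors, so the curvature formula for $U(r)$ gives $[dF(X),W]=0$.

Thus $dF(T_pM)$ is tangent to the centralizer $Z$ of $W$, which is a closed totally geodesic subgroup. Consider the points of $M$ that map into $Z$ with differential tangent to $Z$. They form a closed set, which is also open by (1). Hence $F(M)\subset Z$.

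The group $Z$ is the product of the unitary groups of the eigenspaces of $W$. Let $\chi:Z\to U(1)$ be the determinant on an eigenspace with nonzero eigenvalue. This homomorphism is totally geodesic, and $d\chi(W)\ne0$. So $\chi\circ F$ is a nonconstant totally geodesic map to a circle. $\square$

*Proof of Theorem 2(ii).* Suppose that $\Lambda(M)\ne0$, and let $u:M\to\mathbb R/\mathbb Z$ be nonconstant and totally geodesic. Every closed Riemannian manifold of positive dimension has a nonconstant closed geodesic $c:\mathbb R/\mathbb Z\to N$, by the Lyusternik–Fet theorem [18]. The maps $c\circ(ju)$, for $j\in\mathbb N$, have unbounded differentials.

Now suppose that $(M,N)$ is unbounded. If $N$ is symmetric, it is analytic. Part (i) then gives a map with $dF|_{E_0}\ne0$, and Lemma 8 applies.

It remains to show that if the pair is unbounded and $\Lambda(M)=0$, then $N$ contains a flat totally geodesic surface. By Lemma 7, every nonconstant map has rank at least two.

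Suppose that some $F^*h$ has two distinct positive eigenvalues. Their eigenbundles are parallel and orthogonal, so they are tangent to factors of a local Riemannian product. The product of a short geodesic from each factor is a totally geodesic surface. The map $F$ immerses it with induced metric $\mu_1^2\,dt_1^2+\mu_2^2\,dt_2^2$, where $\mu_1,\mu_2$ are positive constants. Its image is the required surface.

Otherwise there are maps $F_j$ such that $F_j^*h$ has a single positive eigenvalue $\lambda_j^2\to\infty$, of fixed multiplicity $k\ge2$. Fix $p\in M$. Let $a_j$ be an isometry from $\mathbb R^k$ onto the corresponding eigenspace at $p$, and put $u_j=\lambda_j^{-1}dF_j\circ a_j\in\mathcal F_k$. For large $j$,

$$\iota_{u_j}(\xi)=F_j\big(\exp_p(a_j\xi/\lambda_j)\big),\qquad\xi\in B^k.$$

The leaves of the eigenbundle are totally geodesic in $M$, and the curvature of $M$ is bounded near $p$. So $\iota_{u_j}(B^k)$ is totally geodesic with curvature $O(\lambda_j^{-2})$.

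Along a subsequence $u_j\to u$, and $\iota_{u_j}\to\iota_u$ smoothly on compact sets. Then $\iota_u(B^k)$ is flat and totally geodesic. Since $k\ge2$, it contains a flat totally geodesic surface. $\square$

*Proof of Theorem 2(iii).* If every map has $dF|_{E_0}=0$, part (i) gives boundedness. For the converse we use the averaging that underlies the expanding maps of Epstein and Shub [19].

Write $T$ additively. An element $\sigma\in G$ preserves $E_0$, which is the tangent bundle of the $T$ factor. It therefore acts by

$$(x,x')\mapsto(A_\sigma x+b_\sigma,\ \sigma x'),$$

where $A_\sigma$ is an automorphism of $T$. Sum the identity $b_{\sigma\tau}=A_\sigma b_\tau+b_\sigma$ over $\tau\in G$. With $b=\sum_\tau b_\tau$, this gives $b=A_\sigma b+|G|\,b_\sigma$. Consequently

$$\Psi(x,x')=\big((1+|G|)x-b,\ x'\big)$$

commutes with $G$. It descends to a totally geodesic self-map of $M$ that stretches $E_0$ by the factor $1+|G|$. If $dF|_{E_0}\ne0$, the maps $F\circ\Psi^j$ have unbounded differentials. $\square$

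**Corollary 9 (Curves and surfaces).** *Let $M$ be closed of dimension at most two, and let $N$ be closed and real analytic. Then $\operatorname{Pdim}\mathcal L_M(M,N)<\infty$ if and only if $M$ is not flat.*

*Proof.* A circle, a flat torus and a flat Klein bottle each have $\Lambda(M)\ne0$. A nonflat surface has no Euclidean factor. Apply Theorems 1 and 2. $\square$

## 5 Diophantine equations as targets

The domain in Theorem 3 has a Euclidean factor that winds densely in a two-torus. Irrational Euclidean factors appear in Zeghib's study of affine transformations [20]. Reductions from systems of quadratic Diophantine equations have been used for extension problems in topology [21].

Let $\mathcal O=\mathbb Z[\sqrt2]$, with conjugation $a\mapsto\bar a$, and consider the lattices

$$\Gamma_n=\{(\bar v,v):v\in\mathcal O^n\}\subset\mathbb R^n\times\mathbb R^n.$$

Put $\varphi(z)=2+\cos z$ and define

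$$M_0=(\mathbb R^2/\Gamma_1)\times(\mathbb R/2\pi\mathbb Z),\qquad g=dx^2+\varphi(z)\,dy^2+dz^2.$$

Neither coordinate axis contains a nonzero point of $\Gamma_1$. Every $x$-line and every $y$-line is therefore dense in $\mathbb R^2/\Gamma_1$.

A target is specified by a positive definite quadratic form $q$ on $\mathbb R^n$ and quadratic forms $Q_1,\dots,Q_r$ on $\mathbb R^{2n}$. We identify forms with symmetric matrices. For $\beta=(\zeta,w_1,\dots,w_r)$, set

$$H(\beta)=\begin{pmatrix}\mathrm{Id}&0\\0&\varphi(\zeta)q\end{pmatrix}+\sum_{j=1}^r\sin(2w_j)\cos\big((j+1)\zeta\big)\,Q_j.$$

Assume that the $Q_j$ are small enough for $H$ to be positive definite everywhere. With coordinates $(\theta,\beta)$, let

$$N=(\mathbb R^{2n}/\Gamma_n)\times(\mathbb R/2\pi\mathbb Z)^{1+r},\qquad h=d\theta^{\mathsf T}H(\beta)\,d\theta+|d\beta|^2. \tag{3}$$

Let $V$ be the set of $v\in\mathcal O^n$ such that $q(v)=1$ and every $Q_j$ vanishes on the plane spanned by $(\bar v,0)$ and $(0,v)$. Rescaling the $Q_j$ does not change $V$.

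**Proposition 10 (Maps and lattice points).** *If there is a nonconstant totally geodesic map from $M_0$ to the target (3), then $V\ne\emptyset$. Conversely, each $v\in V$ gives a totally geodesic map*

$$F_v(x,y,z)=\big((x\bar v,\,yv),\ (z,0,\dots,0)\big),\qquad\|dF_v\|\ge|\bar v|.$$

*Proof.* Index the coordinates of $\beta$ by $i=0,\dots,r$. The geodesic equations of (3) are

$$\frac{d}{dt}(H\dot\theta)=0,\qquad 2\ddot\beta_i=\dot\theta^{\mathsf T}(\partial_iH)\dot\theta.$$

Thus $F=(\theta,\beta)$ is totally geodesic exactly when the vector-valued one-form $\mu=H(\beta)\,d\theta$ has skew-symmetric covariant derivative and

$$2\nabla d\beta_i=d\theta^{\mathsf T}(\partial_iH)\,d\theta\qquad(0\le i\le r). \tag{4}$$

On $M_0$, the only nonzero covariant derivatives of coordinate fields are

$$\nabla_{\partial_y}\partial_z=\nabla_{\partial_z}\partial_y=\frac{\varphi'}{2\varphi}\partial_y,\qquad\nabla_{\partial_y}\partial_y=-\frac{\varphi'}2\partial_z.$$

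*Step 1: the form $\mu$.* Write $\mu=\mu_1dx+\mu_2dy+\mu_3dz$. Skew-symmetry says that

$$\partial_x\mu_1=\partial_z\mu_3=0,\qquad\partial_x\mu_3+\partial_z\mu_1=0,\qquad\partial_x\mu_2+\partial_y\mu_1=0,$$

$$\partial_y\mu_2+\frac{\varphi'}2\mu_3=0,\qquad\partial_y\mu_3+\partial_z\mu_2=\frac{\varphi'}{\varphi}\mu_2.$$

By density of the $x$-lines, $\mu_1$ depends only on $z$. Then $\partial_x\mu_3=-\partial_z\mu_1$ is constant along each $x$-line. Since $\mu_3$ is bounded, both sides vanish. So $\mu_1$ is constant, and $\mu_2,\mu_3$ depend only on $z$. The last two equations now give $\mu_3=0$ and make $\mu_2/\varphi$ constant. The skew-symmetry condition is therefore equivalent to

$$\mu=A\,dx+\varphi(z)B\,dy \tag{5}$$

for constant vectors $A,B$. In particular $\partial_z\theta=0$.

*Step 2: the map is linear.* The components of (4) that involve $\partial_z$ now read

$$\partial_z^2\beta=\partial_x\partial_z\beta=0,\qquad\partial_y\partial_z\beta=\frac{\varphi'}{2\varphi}\,\partial_y\beta.$$

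By density, $\partial_z\beta$ is a constant vector $k$. Hence $\partial_y\beta=0$. Density of the $y$-lines gives $\beta=\beta^0+zk$, with $k\in\mathbb Z^{1+r}$.

By (5), $\partial_x\theta=H^{-1}A$ and $\partial_y\theta=\varphi H^{-1}B$ depend only on $z$. They are also independent of $z$, because $\partial_z\theta=0$. So they are constant vectors $U$ and $W$. With $H$ and $\partial_iH$ evaluated at $\beta^0+zk$, the remaining conditions are

$$HU=A,\qquad HW=\varphi(z)B, \tag{6}$$

$$U^{\mathsf T}(\partial_iH)U=U^{\mathsf T}(\partial_iH)W=0,\qquad W^{\mathsf T}(\partial_iH)W=k_i\varphi'(z). \tag{7}$$

The map descends to $M_0$ exactly when

$$\bar aU+aW\in\Gamma_n\qquad\text{for all }a\in\mathcal O. \tag{8}$$

Conversely, any linear map of this form satisfying (6)–(8) is totally geodesic.

*Step 3: comparison of frequencies.* If $W=0$, then (7) gives $k=0$, and (8) gives $U=0$ because $\mathcal O$ is dense in $\mathbb R$. The map is then constant. So assume $W\ne0$, which implies $B\ne0$.

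For $j\ge1$, the last equation in (7) is

$$2\cos(2w_j)\cos\big((j+1)\zeta\big)\,W^{\mathsf T}Q_jW=-k_j\sin z.$$

If $k_j\ne0$, the left side is either zero or a trigonometric polynomial in $z$ of degree at least two. This is impossible, so every $w_j$ is constant. All frequencies of $H$ are now multiples of $k_0$, and the second equation in (6) forces $k_0=\pm1$.

The term containing $Q_j$ has frequency $j+1\ge2$. Comparing coefficients in (6) gives

$$\sin(2w_j)\,Q_jU=\sin(2w_j)\,Q_jW=0.$$

By (7), the form $\cos(2w_j)Q_j$ vanishes on the span of $U$ and $W$. Since the sine and cosine cannot both be zero, $Q_j$ vanishes on that span.

Write $U=(U_1,U_2)$ and $W=(W_1,W_2)$. What remains of (6) is

$$(U_1,\ \varphi(\zeta)qU_2)=A,\qquad(W_1,\ \varphi(\zeta)qW_2)=\varphi(z)B.$$

Hence $U_2=0$ and $W_1=0$. Also $\varphi(\zeta)$ is a constant multiple of $\varphi(z)$, so $\zeta=k_0z$ modulo $2\pi$. For $i=0$, the last equation in (7) becomes $\varphi'(k_0z)\,q(W_2)=k_0\varphi'(z)$. As $\varphi'$ is odd, $q(W_2)=1$. Finally, (8) with $a=1$ gives $(U_1,W_2)=(\bar v,v)$ for some $v\in\mathcal O^n$. Thus $v\in V$.

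For the converse, take $v\in V$, $U=(\bar v,0)$, $W=(0,v)$ and $\beta=(z,0,\dots,0)$. Then (6) holds with $A=U$ and $B=(0,qv)$. The definition of $V$ gives (7), and (8) holds because $\bar aU+aW=(\overline{av},av)$. The unit vector $\partial_x$ has image of length $|\bar v|$. $\square$

The condition $q(v)=1$ confines $v$ to an ellipsoid, so its coordinates cannot represent large integers directly. We multiply the integers by a small unit of $\mathcal O$ and recover them using conjugation.

*Proof of Theorem 3.* A parallel one-form on $M_0$ has the shape (5) with scalar $A,B$. Closedness gives $B=0$. Its periods $A\bar a$, for $a\in\mathcal O$, are dense unless $A=0$. Hence $\Lambda(M_0)=0$.

Given $P$, introduce new variables for the successive products in its monomials. This computes integer polynomials $P_1,\dots,P_l$ of degree at most two, in some number $s$ of variables, which have a common integer zero exactly when $P$ has an integer zero.

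Put $\eta=\sqrt2-1$, so that $\bar\eta=-1/\eta$. Let $n=s+7$, and write

$$v=(v_0,t,u,b,c)\in\mathbb R\times\mathbb R\times\mathbb R^s\times\mathbb R^4\times\mathbb R.$$

Define

$$\sigma(v)=\eta\,(t^2+|u|^2+|b|^2)+c^2,\qquad q(v)=\tfrac12\big(v_0^2+\sigma(v)\big).$$

The form $q$ is positive definite. Impose the equations

$$v_0^2=\sigma(v),\qquad t^2P_j(u/t)=0\quad(j\le l), \tag{9}$$

$$\bar t\,t=\bar v_0v_0,\qquad\bar t\,u_i=\bar u_i\,t\quad(i\le s), \tag{10}$$

where $t^2P_j(u/t)$ denotes the homogenized quadratic form.

Each equation in (9) has the shape $S(v)=0$ with $S$ quadratic. Encode it by the form $Q(X,Y)=S(Y)$ on $\mathbb R^n\times\mathbb R^n$. Each equation in (10) has the shape $S(\bar v,v)=0$ with $S$ bilinear. Encode it by $Q(X,Y)=S(X,Y)$. In both cases, $Q$ vanishes on the span of $(\bar v,0)$ and $(0,v)$ exactly when the equation holds.

Multiply these forms by a positive rational so that the absolute values of all their matrix entries sum to less than $1/5$. The least eigenvalue of $q$ is $\eta/2>1/5$, so $H$ is positive definite. Let $N_P$ be the resulting target (3). Its set $V$ consists of the solutions in $\mathcal O^n$ of (9), (10) and $q(v)=1$.

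Suppose that $v\in V$. Then $v_0^2=1$, so $\bar tt=1$. The numbers $a_i=u_i/t=\bar tu_i$ lie in $\mathcal O$, and by (10) they are fixed by conjugation. They are therefore integers, and (9) gives $P_j(a)=0$ for every $j$. If $P$ has no integer zero, it follows that $V$ is empty. Proposition 10 then proves (ii).

Conversely, let $a\in\mathbb Z^s$ be a common zero. For a positive integer $e$, put

$$t=\eta^{2e},\qquad c=\eta t^2.$$

Then $\bar t=1/t$ and $\bar c=-1/c$. Hence

$$T_e=\frac1c-c=-(c+\bar c)$$

is an integer, and it tends to infinity with $e$. For large $e$, Lagrange's four-square theorem gives $a'\in\mathbb Z^4$ with $1+|a|^2+|a'|^2=T_e$. The vector $v=(1,t,ta,ta',c)$ satisfies

$$\sigma(v)=\eta t^2T_e+c^2=c\Big(\frac1c-c\Big)+c^2=1.$$

Thus $q(v)=1$, and (9) and (10) hold. So $v\in V$, and $\|dF_v\|\ge\bar t=\eta^{-2e}\to\infty$. This proves (i).

By Theorem 1, each of the two finiteness properties in the statement holds exactly when $P$ has no integer zero. By Matiyasevich's theorem [22], no algorithm decides whether an integer polynomial has an integer zero. $\square$

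## 6 Dependencies and limits

No step relies on computer calculation. Besides standard Riemannian geometry and the four-square theorem, the proofs use the following published results.

- Theorem 1 uses analytic embedding and o-minimality, and only for the pseudodimension bound.
- Theorem 2 uses statements (A)–(C) and the existence of a closed geodesic.
- Theorem 3 uses the negative solution of Hilbert's tenth problem.

Theorem 1 characterizes finite fat-shattering dimension for all closed targets and compact input sets with nonempty interior. Its pseudodimension bound requires an analytic target and is not explicit. The exact value two obtained in [3] for constant circle maps is not generalized here.

Theorem 2 does not cover every pair, and Theorem 3 rules out an algorithm that covers all explicitly given analytic pairs. We have not determined whether Theorem 2(i) persists for a merely smooth target when the domain has a locally homogeneous curved factor. Hein's question for noncompact targets, and for unrestricted inputs in a general noncompact domain, is not settled here.
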